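# The Worst-Case Value of Acknowledgments in Sample-and-Hold Reconstruction of Markov Sources over Erasure Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much ACK/NACK feedback can improve the real-time tracking of a finite irreducible Markov source. Current samples are sent under an average sampling constraint over an i.i.d. erasure channel with success probability $p_s$, and the receiver holds the last decoded sample. We compare the best policy with feedback to the best policy without it, in the worst case over sources.

For the probability of correct reconstruction and any fixed sampling budget, the largest gain is $(1+o(1))\ln(1/p_s)/\ln\ln(1/p_s)$ as $p_s\to0$. It is thus unbounded even when sampling is free. For the avoided cost of actuation error, the gain is $\Theta(p_s^{-1/2})$ when the cost of an error depends only on the source state, and exactly $1/p_s$ for general costs. The extremal sources have large state spaces. We also find the exact feedback-free optimum for the symmetric $N$-state source when the budget is at most the probability of moving to a given other state.

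## I. Introduction

A remote actuator often acts on the last status update it has received, so every delivered update erases the previous one. With acknowledgments, a transmitter knows what it is about to erase. Without them, it can only compute a distribution over what the receiver holds. Since many sensors have no return channel, it is important to know how much of the resulting loss a better sampling policy can recover. This work answers that question in the worst case over sources.

### A. Related work

Salimnejad, Kountouris and Pappas [1], building on [2], compare four policies in terms of the reconstruction error and the cost of actuation error. The semantics-aware policy uses acknowledgments, while the uniform, change-aware and randomized stationary policies do not. Under a sampling constraint, they find the randomized stationary policy to be the best of the four for rapidly evolving sources. Randomized versions of the change-aware and semantics-aware policies are optimized in [3], and two feedback-free policies for two-state sources are compared in [4]. These works optimize or compare particular families of policies.

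With feedback, the optimal policy solves a constrained Markov decision process [5], [6]. Missing or unreliable feedback has been studied for linear systems in [7], [8], where the structure of optimal policies is derived. The closest work on general finite sources is [9]. It gives conditions under which acknowledgments are unnecessary because the transmitter observes the receiver's actions. To our knowledge, the worst-case gap to the best policy with no feedback of any kind has not been determined.

Our upper bound uses the standard occupation-measure reduction [10]. It also borrows from online admission control the idea of classifying requests and serving one class at random [11].

### B. Contributions

We work in the model of [1], with an arbitrary finite irreducible source.

1. We show that, for every fixed budget, the worst-case gain of feedback in the probability of correct reconstruction is asymptotic to $\ln(1/p_s)/\ln\ln(1/p_s)$ as $p_s\to0$. The upper bound is an explicit feedback-free policy. The lower bound is a reversible source driven by a birth-death process, with a converse for all feedback-free policies.
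2. We show that the gain in avoided actuation cost can be much larger. It has order $p_s^{-1/2}$ for state-dependent costs and a fixed budget, and equals $1/p_s$ for general costs.
3. For the symmetric source of [1] with budget $\eta\le p$, we minimize the reconstruction error over all feedback-free policies. For two states, the change-aware policy is optimal among them at its own sampling rate.

## II. System Model

The source $X_t$ is an irreducible Markov chain on a finite set, started from its stationary distribution $\pi$. In slot $t\ge1$, the transmitter sends $X_t$ ($\alpha_t=1$) or stays idle ($\alpha_t=0$). The channel states $h_t\in\{0,1\}$ are i.i.d. with mean $p_s\in(0,1)$. They are independent of the source and of the transmitter's private randomness. Failed samples are discarded.

The receiver starts from a fixed state $\hat X_0$. It sets $\hat X_t=X_t$ if $\alpha_th_t=1$, and $\hat X_t=\hat X_{t-1}$ otherwise. The system is *synced* when $\hat X_t=X_t$. For a budget $\eta\in(0,1]$, a policy is *feasible* if

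$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E[\alpha_t]\le\eta .$$

## III. Sampling and Transmission Policies and Performance Metrics

### A. Sampling and Transmission Policies

All policies know the source law, the costs and $p_s$.

1. **Feedback-free:** $\alpha_t$ is any function of $X_0,\dots,X_t$ and private randomness.
2. **With feedback:** $\alpha_t$ may also depend on the outcomes of earlier transmissions.

### B. Error Metrics

Let $C_{i,j}\ge0$ be the cost of actuation error when $(X_t,\hat X_t)=(i,j)$. We assume that $C_{i,i}=0$ and that $C$ is not identically zero. Put $c_i=\max_jC_{i,j}$. The *utility* of a policy is the cost it avoids,

$$U=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\big[c_{X_t}-C_{X_t,\hat X_t}\big]=\sum_i\pi_ic_i-\bar C_A ,$$

where $\bar C_A$ is the average cost of actuation error. Let $U^{\rm F}$ and $U^{\rm NF}$ be the suprema of $U$ over feasible policies with and without feedback. We consider the supremum of $U^{\rm F}/U^{\rm NF}$ over all sources, for three classes of costs.

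1. **Reconstruction error:** $C_{i,j}=\mathbb 1(i\ne j)$. Here $U=1-P_E$, where $P_E$ is the time-averaged reconstruction error. The supremum is $G_E(p_s,\eta)$.
2. **State-dependent costs:** $C_{i,j}=c_i\mathbb 1(i\neq j)$. The supremum is $G_S(p_s,\eta)$.
3. **General costs:** the supremum is $G_A(p_s,\eta)$.

## IV. Real-time Reconstruction Error

In this section, we determine the asymptotics of $G_E$, including the leading constant.

**Theorem 1.** Let $C_{i,j}=\mathbb 1(i\neq j)$ and $\zeta=\max\{U^{\rm F},p_s\}$. For every source, every budget, and all $\delta\in(0,1/3)$ and $D>1$,

$$\frac{U^{\rm F}}{U^{\rm NF}}\le\frac1{1-3\delta}\Big(4+\log_D\frac1{\delta\zeta}+\frac D{\delta^2}\Big).\tag{1}$$

For every fixed $\eta\in(0,1]$, as $p_s\to0$,

$$G_E(p_s,\eta)=(1+o(1))\frac{\ln(1/p_s)}{\ln\ln(1/p_s)}.\tag{2}$$

The lower bound in (2) holds for reversible sources, even if the feedback-free policy is exempt from the budget.

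*Remark.* For the Rayleigh channel of [1], $\ln(1/p_s)$ is the ratio of the SNR threshold to the mean SNR, so the worst-case gain is almost linear in this ratio. By (1), a large gain requires both $p_s$ and $U^{\rm F}$ to be small.

### A. Removing the Feedback

Lemmas 2–4 hold for all costs.

**Lemma 2.** For every feasible policy with feedback, there are probabilities $\sigma(y,x)$ and an initial law for $(X_0,Y_0)$ with the following property. The system with receiver state $Y_t$ that transmits with probability $\sigma(Y_{t-1},X_t)$ is stationary, is feasible, and has the same utility.

*Proof.* See Appendix A.

A feedback-free transmitter can run this *shadow system* on the true source. It draws $Y_0$ given $X_0$ and replaces the channel by private coins.

A *hit* is a slot with $Y_t=X_t$. A *period* runs from one shadow delivery to the slot before the next. Let $a_x$ be the probability of a hit at state $x$ in a slot, and $\nu_x$ that of a shadow delivery of $x$. Let $m_x\in[1,\infty]$ be the expected number of hits in a period started at $x$.

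After every hit at $x$, the shadow system is in state $(x,x)$. Each such hit is therefore the last before the next delivery with probability $1/m_x$, regardless of the past. In any time interval, the numbers of these last hits and of deliveries of $x$ differ by at most one. Hence

$$\nu_x=a_x/m_x,\qquad \sum_x\nu_x\le\eta p_s.\tag{3}$$

**Lemma 3.** There are two feasible feedback-free policies whose long-run fractions of slots synced at $x$ are, for all $x$, at least

$$\frac{a_x}{m_x}\qquad\text{and}\qquad a_x\min\Big\{\frac{p_sm_x}{1+p_sm_x},\frac13\Big\},$$

respectively. For $m_x=\infty$, the minimum is read as $1/3$.

*Proof.* See Appendix B.

Both bounds are weak when $1\ll m_x\ll1/p_s$. The next policy covers this range. It groups slots into batches whose transmissions rarely overwrite each other, colors the batches online, and serves one color.

**Lemma 4.** Let $1\le M<1/p_s$, $D>1$ and $0<\delta<1/2$. Define

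$$S=\{x:M\le m_x<1/p_s\},\qquad Q=\Big\lceil\log_D\frac1{p_sM}\Big\rceil+\Big\lfloor\frac D{\delta^2}\Big\rfloor .$$

Some feasible feedback-free policy is synced in a long-run fraction at least $(1-2\delta)Q^{-1}\sum_{x\in S}a_x$ of the slots.

*Proof.* See Appendix C.

To prove (1), take any feasible policy with feedback and set $M=\max\{1,\delta\zeta/p_s\}$. We split its utility $\sum_xa_x$ into three parts.

- States with $m_x<M$ exist only if $M>1$, and then $\zeta=U^{\rm F}$. By (3), they contribute at most $p_sM=\delta U^{\rm F}$.
- States in $S$ contribute at most $QU^{\rm NF}/(1-2\delta)$, by Lemma 4.
- States with $m_x\ge1/p_s$ contribute at most $3U^{\rm NF}$, by Lemma 3.

Taking the supremum over policies gives $(1-\delta)(1-2\delta)U^{\rm F}\le(3+Q)U^{\rm NF}$. Since $p_sM\ge\delta\zeta$, this proves (1). The upper bound in (2) follows on writing $\Lambda=\ln(1/p_s)$ and choosing $\delta=1/\ln\Lambda$ and $D=\Lambda/\ln^4\Lambda$.

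### B. A Source that Needs Feedback

Fix integers $J\ge1$, $B\ge4$ and $K\ge2$, and a number $0<u\le1/(B+1)$. Take a complete $K$-ary tree with its leaves at level $0$ and its root at level $J+1$. A walk $V_t$ moves to its parent with probability $u$ and to a uniformly chosen child with probability $Bu$, whenever these moves exist. Otherwise it stays.

The level $\ell_t$ of the walk is the birth-death process of [1]. Its stationary law satisfies

$$f_j=f_0B^{-j},\qquad 1-f_0\le1/B .$$

Fix positive integers $n_0,\dots,n_J$, and let $n_{J+1}=1$. In each slot, draw a fresh label $Z_t$ uniformly from $\{1,\dots,n_{\ell_t}\}$. The source $X_t=(V_t,Z_t)$ is irreducible and reversible. Put $\varepsilon=p_s/u$ and define the score

$$R=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{j=0}^J\frac{n_j}{f_j}\Pr[\hat X_t=X_t,\ \ell_t=j].$$

Each level offers a score of about $\varepsilon$. To collect it, a sample must survive the walk's excursions to lower levels. With feedback, the transmitter pauses only when there is a sample to protect. Without feedback, it must pause whenever there might be one, and it can serve essentially one level at a time.

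**Lemma 5.** (a) Some policy with feedback has sampling rate at most $1/B$ and $R\ge J\varepsilon(1-J\varepsilon)$.

(b) For every $\delta\in(0,1]$, every feedback-free policy, at any sampling rate, satisfies

$$R\le p_s\sum_{j=0}^Jn_j+(1+\delta)\varepsilon\Big(1+\frac6{\delta\sqrt{\varepsilon B}}+\frac{2(J+1)}{\delta B}\Big)+o_K(1).\tag{4}$$

The last term tends to zero uniformly over policies as $K\to\infty$ with the other parameters fixed.

*Proof.* See Appendix D.

To prove the lower bound in (2), set

$$B=\lceil J\ln^2J\rceil,\qquad \varepsilon=\frac1{J\ln J},\qquad\delta=(\ln J)^{-1/4},\qquad n_j=B^{J-j},$$

where $J$ is the largest integer with $B^{J+1}\le1/p_s$. Then $J=(1+o(1))\Lambda/\ln\Lambda$. For small $p_s$, we have $u=p_s/\varepsilon\le1/(B+1)$ and $1/B\le\eta$.

Since $n_j/f_j=B^J/f_0$ for all $j\le J$, and the root has probability $f_{J+1}$,

$$R\le (B^J/f_0)\,U\le R+1/B .$$

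Moreover, $p_s\sum_{j\le J}n_j\le2/B=o(\varepsilon)$. For sufficiently large $K$, (4) therefore gives $(B^J/f_0)U\le(1+o(1))\varepsilon$ for every feedback-free policy. Part (a) gives $(B^J/f_0)U^{\rm F}\ge(1-o(1))J\varepsilon$. The ratio is at least $(1-o(1))J$, which completes the proof of Theorem 1. ∎

## V. Analysis for Cost of Actuation Error

In this section, we show that acknowledgments can matter much more when errors have unequal costs.

### A. State-Dependent Costs

**Theorem 6.** For all $p_s$ and $\eta$, $G_S(p_s,\eta)\le6/\sqrt{p_s}$. If $p_s\le\eta^2$, then also $G_S(p_s,\eta)\ge1/(150\sqrt{p_s})$.

*Proof.* The shadow system has utility $\sum_xc_xa_x$. Add the two coefficients of $a_x$ in Lemma 3. If $p_sm_x\le1/2$, their sum is at least $1/m_x+\frac23p_sm_x\ge\sqrt{p_s}$. Otherwise it is at least $1/3$. Hence $2U^{\rm NF}\ge\sqrt{p_s}\,U^{\rm F}/3$.

The lower bound is trivial for $p_s>1/256$. For $p_s\le1/256$, use the source of Section IV-B with

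$$n_j=1,\qquad B=\lceil p_s^{-1/2}\rceil,\qquad u=\frac1{2B},\qquad J=\Big\lfloor\frac1{2\varepsilon}\Big\rfloor .$$

Give states at level $j\le J$ the cost $1/f_j$, and give the root cost $0$. Then $U=R$.

Here $\varepsilon=2p_sB$, $\varepsilon B\ge2$, $J+1\le B/2$ and $1/B\le\eta$. Lemma 5 with $\delta=1$ and large $K$ gives $U^{\rm F}\ge J\varepsilon/2$ and $U^{\rm NF}\le13\varepsilon$. Finally, $1/(2\varepsilon)\ge4/(17\sqrt{p_s})>3$, so $J\ge3/(17\sqrt{p_s})$. The ratio is at least $J/26\ge1/(150\sqrt{p_s})$. ∎

### B. General Costs

**Theorem 7.** For all $p_s\in(0,1)$ and $\eta\in(0,1]$, $G_A(p_s,\eta)=1/p_s$. Moreover, for every $\xi>0$ there are a source and costs in $\{0,1\}$ such that:

- some feasible policy with feedback has $\bar C_A\le\xi$;
- every feedback-free policy, at any sampling rate, has $\bar C_A\ge1-p_s-\xi$.

*Proof.* See Appendix E.

## VI. Sampling Policy Optimization

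We now turn to the symmetric $N$-state source of [1], which moves to each other state with probability $p$. The *cyclic policy* transmits the states in the order $0,1,\dots,N-1,0,\dots$, each as soon as the source next enters it. Its sampling rate is $p$. For $N=2$, it is the change-aware policy.

**Theorem 8.** For this source and $\eta\le p$, the minimum of $P_E$ over all feasible feedback-free policies is

$$1-\frac1N-\frac{\eta p_s}{Np}\cdot\frac{1-(1-p_s)^{N-1}}{1-(1-p_s)^N}.\tag{5}$$

It is attained by running the cyclic policy with probability $\eta/p$ and otherwise remaining silent.

*Proof.* See Appendix F.

*Remark.* With feedback, the last fraction in (5) is replaced by $1$, provided $\eta$ is at most the rate of the semantics-aware policy. This follows from (14) below by transmitting only in erroneous slots; see also [3], [5]. For $N=2$, when both budget conditions hold, feedback multiplies the reduction $\frac12-P_E$ by exactly $2-p_s$.

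## VII. Numerical Results

The table evaluates the closed forms for $P_E$ with $N=2$ and $p_s=\eta=0.5$, the setting of [1, Table VII].

| $p$ | Randomized stationary [1] | Randomized change-aware [3] | Optimum without feedback | Optimum with feedback |
|---|---|---|---|---|
| 0.5 | 0.375 | 0.333 | 0.333 | 0.250 |
| 0.7 | 0.404 | 0.391 | 0.381 | 0.321 |
| 0.9 | 0.422 | 0.419 | 0.407 | 0.361 |

For the two faster sources, both earlier feedback-free policies can be improved. By Theorem 8, the gap between the last two columns cannot be reduced without feedback.

## VIII. Conclusions

For a hold receiver and i.i.d. erasures, the worst-case value of acknowledgments depends strongly on the goal. At a fixed budget, it is slightly below logarithmic in $1/p_s$ for correct reconstruction, of order $p_s^{-1/2}$ for state-dependent costs, and equal to $1/p_s$ for general costs. The leading constant for state-dependent costs remains open. We have not treated other receivers or the timing-aware metrics of [1].

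## Appendix

### A. Proof of Lemma 2

Average the laws of $(X_{t-1},\hat X_{t-1},X_t,\alpha_t,\hat X_t)$ over $t\le T$. Take a limit along a subsequence that attains the liminf defining $U$.

In the limit, the pairs $(X_{t-1},\hat X_{t-1})$ and $(X_t,\hat X_t)$ have the same law $\mu$, whose first marginal is $\pi$. The source step and the channel step retain their conditional laws. Let $\sigma(y,x)$ be the conditional probability, in the limit law, of $\alpha_t=1$ given $(\hat X_{t-1},X_t)=(y,x)$. Set it to zero where it is undefined.

Then $\mu$ is invariant under $\sigma$. The sampling probability is at most $\eta$, and the expected utility under $\mu$ is $U$. ∎

### B. Proof of Lemma 3

The first policy transmits whenever the shadow system attempts a transmission. It is feasible and delivers $x$ with probability $\nu_x=a_x/m_x$ in each slot.

The second policy transmits only at hits. At a hit at $x$, it does so with probability

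$$\min\Big\{1,\ \frac1{2p_sm_x}+\frac\eta2\Big\}.$$

By (3), its rate is at most $\sum_x\nu_x/(2p_s)+\eta/2\le\eta$. Let $\omega$ be $p_s$ times the displayed probability, so that $m_x\omega\ge\min\{p_sm_x,1/2\}$.

All real transmissions within a period carry the same state. At the $k$th hit of a period, the real system is therefore synced with probability at least $1-(1-\omega)^k$. If $m_x<\infty$, such hits have frequency $\nu_x(1-1/m_x)^{k-1}$. Summing over $k$ gives

$$\sum_{k\ge1}\nu_x\Big(1-\frac1{m_x}\Big)^{k-1}\big(1-(1-\omega)^k\big)=\frac{a_xm_x\omega}{1-\omega+m_x\omega}\ge\frac{a_xm_x\omega}{1+m_x\omega},$$

which proves the bound.

If $m_x=\infty$, the shadow receiver holds $x$ forever after a hit at $x$. Since $\omega>0$, the real receiver eventually does too, and the synced fraction is at least $a_x$. ∎

### C. Proof of Lemma 4

Let $\mathcal F_t$ be generated by $X_0,\dots,X_t$. Let $r_k$ be the conditional probability, given $\mathcal F_k$, of a shadow attempt in slot $k$. For $1\le k\le t$, define

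$$w_k(t)=p_sr_k\prod_{l=k+1}^t\big(1-p_s\sigma(X_k,X_l)\big).$$

The shadow system does not affect the source. Thus $w_k(t)$ is the conditional probability, given $\mathcal F_t$, that its latest delivery occurred in slot $k$. In particular,

$$\sum_{k\le t}w_k(t)\le1.\tag{6}$$

For $l\ge k$, the strong Markov property at the first hit from slot $l$ onward gives

$$\mathbb E\Big[\sum_{t\ge l}w_k(t)\mathbb 1(X_t=X_k)\,\Big|\,\mathcal F_l\Big]\le w_k(l)\,m_{X_k}.\tag{7}$$

**The policy.** Let $I=\lceil\log_D(1/(p_sM))\rceil$ and $a(S)=\sum_{x\in S}a_x$. A slot $k$ with $X_k\in S$ has *class* $i\in\{0,\dots,I-1\}$ if $MD^i\le m_{X_k}<MD^{i+1}$. Its *value* is $v_k=p_sr_km_{X_k}$. Other slots have value zero and are never used. By (3), $\mathbb E[v_k]=a(S)$.

The transmitter applies four rules, all of which depend only on the observed source path.

1. A slot joins the open batch of its class. If there is none, it opens one.
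2. A new batch takes the smallest color not used by an unretired batch.
3. A batch of class $i$ closes as soon as its total value is at least $\delta MD^i$.
4. At the end of slot $t$, a closed batch retires if the sum of $w_k(t)$ over its slots is less than $\delta^2/D$.

When a batch opens, at most $I-1$ others are open. By (6), at most $\lfloor D/\delta^2\rfloor$ are closed and unretired. Hence $Q$ colors suffice.

At time zero, the transmitter chooses one of the $Q$ colors uniformly. In each slot $k$ of that color, it transmits with probability $r_k$, using independent coins. This is feasible because $\mathbb E[r_k]\le\eta$.

**Its performance.** Let $\tau_k\le\infty$ be the slot in which the batch of $k$ retires. Write $l\sim k$ for slots in the same batch. For $t\le\tau_k$, every slot in $(k,t]$ with the color of $k$ lies in that batch.

Condition on the source path and on this color being chosen. The probability that the latest real delivery up to $t$ occurred in slot $k$ is at least

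$$w_k(t)\Big(1-\mathbb 1(t>\tau_k)-\sum_{l\sim k,\ k<l\le t}p_sr_l\Big).\tag{8}$$

This follows from the union bound and $w_k(t)\le p_sr_k$ when the bracket is positive, and is trivial otherwise.

Multiply (8) by $\mathbb 1(X_t=X_k\in S)$, sum over $k\le t\le T$, and take expectations. The result is at most $Q$ times the expected number of synced slots. We bound its three terms.

- The first counts the hits in $S$, except those before the first shadow delivery. It is at least $Ta(S)-1/p_s$.
- The second is the loss from retirement. By (7), a retiring batch of class $i$ contributes at most $(\delta^2/D)MD^{i+1}$ in conditional expectation. This is at most $\delta$ times its total value, so the term is at most $\delta Ta(S)$.
- The third is the loss from overwriting. By (7), a slot $l$ of class $i$ contributes at most $p_sr_l\sum_{k\sim l,\,k<l}v_k$ in conditional expectation. Its batch had not yet closed, so this is at most $p_sr_l\,\delta MD^i\le\delta v_l$. This term is also at most $\delta Ta(S)$.

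Dividing by $QT$ and letting $T\to\infty$ proves the lemma. ∎

### D. Proof of Lemma 5

We use the standard birth-death passage times. The mean times from level $i$ to $i+1$ and from level $i+1$ to $i$ are, respectively,

$$\frac{f_0+\dots+f_i}{uf_i}\le\frac1{uf_i},\qquad \frac{f_{i+1}+\dots+f_{J+1}}{Buf_{i+1}}\le\frac1{(B-1)u}.\tag{9}$$

**Part (a).** Transmit at levels $1,\dots,J$ unless locked. A delivery at level $i$ locks the transmitter until the level first exceeds $i$.

Given the source path, each slot has a delivery with probability at most $p_s$. A slot $k<t$ can cause a lock at $t$ only if the level does not exceed $\ell_k$ during $[k,t]$. The level chain is reversible, and from any starting level it makes on average at most $1/u$ visits to $i$ before first being above $i$. Looking backward from $t$ and summing over $i$ gives

$$\Pr[\text{locked at }t\mid\ell_t=j]\le Jp_s/u=J\varepsilon .$$

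Thus deliveries at level $j\in\{1,\dots,J\}$ have frequency at least $p_sf_j(1-J\varepsilon)$. Counting the delivery slot, each is held for an average of $1/u$ slots at its own node. It therefore yields at least $1/(un_j)$ synced slots on average. Each of the $J$ levels contributes at least $\varepsilon(1-J\varepsilon)$ to $R$.

**Part (b).** Choose any feedback-free policy for each $K$. Write $\langle F\rangle$ for the limit of $T^{-1}\sum_{t\le T}\mathbb E[F_t]$, first as $T\to\infty$ and then as $K\to\infty$. We pass to subsequences on which the finitely many bounded averages below converge. It suffices to prove (4), without its last term, for all such limits.

Given the source path and the private randomness, the actions are determined. Let $b_t$ be the conditional law of the node of $\hat X_t$. Since there is no feedback,

$$b_t(v)=(1-p_s\alpha_t)b_{t-1}(v)+p_s\alpha_t\mathbb 1(v=V_t).$$

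For $0\le j\le J$, let $\beta_j(t)$ be the mass that $b_t$ puts on the level-$j$ ancestor of $V_t$. A node counts as its own ancestor, and $\beta_j(t)=0$ if $\ell_t>j$. This quantity changes only in the following ways.

- A move from level $j$ to $j+1$ resets it to zero.
- A move from $j+1$ to $j$ gives it the mass of a random child. This has mean at most $1/K$ and vanishes from all the limits below.
- A transmission at level $j$ increases it by at most $p_s$.
- A transmission below level $j$ multiplies it by $1-p_s$.

Set $\theta=\delta\varepsilon$, $\chi(\beta)=\min\{\beta/\theta,1\}$ and $\Phi(\beta)=\int_0^\beta\chi$. The function $\Phi$ is convex, with $\Phi(0)=0$, and

$$\Phi(\beta)\ge\tfrac\theta2\chi(\beta)^2,\qquad \beta\le\Phi(\beta)+\theta\chi(\beta).$$

Write $\chi_j=\chi(\beta_j)$ and define

$$y_j=\langle\chi_j\rangle,\qquad z_j=\frac{\langle\chi_j\mathbb 1(\ell=j)\rangle}{f_j},\qquad y=\sum_{j=0}^Jy_j,\qquad z=\sum_{j=0}^Jz_j .$$

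*Step 1: balance at one level.* The average increase of $\Phi(\beta_j)$ equals its average decrease. By convexity, a transmission at level $j$ increases it by at most $p_s\chi_j(t)$. A transmission below level $j$ decreases it by at least $p_s\Phi(\beta_j(t))$. Including the resets, we obtain

$$u\langle\Phi(\beta_j)\mathbb 1(\ell=j)\rangle+p_s\langle\alpha\,\Phi(\beta_j)\mathbb 1(\ell<j)\rangle\le p_sf_jz_j.\tag{10}$$

Hence $\langle\beta_j\mathbb 1(\ell=j)\rangle\le(\varepsilon+\theta)f_jz_j$.

A synced slot requires either a delivery in that slot or $\hat X_{t-1}=X_t$. The label is fresh and $b_{t-1}(V_t)\le b_t(V_t)$, so

$$\Pr[\hat X_t=X_t,\ \ell_t=j]\le p_sf_j+\mathbb E[\beta_j(t)\mathbb 1(\ell_t=j)]/n_j .$$

In the limit, therefore,

$$R\le p_s\sum_{j=0}^Jn_j+(1+\delta)\varepsilon z.\tag{11}$$

*Step 2: interference between levels.* Let $i<j$. During a stay of the walk in levels at most $i$, the quantity $\chi_j$ cannot increase, and $\beta_i$ is at most the sum of its increases during that stay. Outside these stays, $\beta_i=0$.

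Thus a transmission at level $i$ in slot $k$ contributes at most $p_s\chi_j(k)^2$ to $\beta_i\chi_j^2$ in each remaining slot of the stay. By (9), the conditional mean number of these slots is at most $1/(uf_i)$. Using (10),

$$\langle\chi_i\chi_j^2\rangle\le\frac{\langle\beta_i\chi_j^2\rangle}\theta\le\frac\varepsilon{\theta f_i}\langle\alpha\chi_j^2\mathbb 1(\ell=i)\rangle\le\frac{2\varepsilon}{\theta^2}B^{i-j}z_j.\tag{12}$$

*Step 3: comparison of $z$ and $y$.* Fix $j$, and let $H(\ell)$ be the mean hitting time of level $j$ from level $\ell$, with $H(j)=0$. The mean return time to $j$ is $1/f_j$, so

$$\mathbb E[H(\ell_t)-H(\ell_{t-1})\mid\ell_{t-1}]=\mathbb 1(\ell_{t-1}=j)/f_j-1 .$$

Multiply by $\chi_j(t-1)$, average, and sum by parts. This gives

$$z_j-y_j=\big\langle(\chi_j(t-1)-\chi_j(t))H(\ell_t)\big\rangle .$$

The difference $\chi_j(t-1)-\chi_j(t)$ can be positive only when $\ell_t\le j+1$. There, (9) gives $H\le1/((B-1)uf_j)$. The average decrease of $\chi_j$ equals its average increase, which is at most $p_sf_j/\theta$. Summing over $j$,

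$$z\le y+\Delta,\qquad\Delta=\frac{J+1}{(B-1)\delta}.\tag{13}$$

*Step 4: second moment.* By Cauchy–Schwarz and (12),

$$\langle\chi_i\chi_j\rangle\le\sqrt{\langle\chi_i\rangle\langle\chi_i\chi_j^2\rangle}\le\frac{\sqrt{2\varepsilon}}\theta B^{(i-j)/2}\sqrt{y_iz_j}.$$

Apply Cauchy–Schwarz again for each value of $j-i$, and use $\chi_j^2\le\chi_j$. Then

$$y^2\le\Big\langle\Big(\sum_j\chi_j\Big)^2\Big\rangle\le y+\kappa\sqrt{yz},\qquad\kappa=\frac{2\sqrt{2\varepsilon}}{\theta(\sqrt B-1)}\le\frac6{\delta\sqrt{\varepsilon B}} .$$

By (13), $\sqrt{yz}\le y+\Delta/2$. Hence $y^2\le(1+\kappa)y+\kappa\Delta/2$, which forces $y\le1+\kappa+\Delta/2$. Therefore

$$z\le1+\kappa+\tfrac32\Delta\le1+\kappa+\frac{2(J+1)}{\delta B}.$$

Substituting in (11) proves (4). ∎

### E. Proof of Theorem 7

**Upper bound.** Simulate any feasible policy with feedback from the true initial state $\hat X_0$, using private channel coins. Transmit only at the simulated deliveries. Given the source and the simulation, the real and simulated receivers agree in each slot with probability at least $p_s$. The per-slot utility is nonnegative, so $U^{\rm NF}\ge p_sU^{\rm F}$.

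**The source.** For an integer $L\ge2$, put $n=L^3$. Let the $Z_t$ be i.i.d. and uniform on $\{1,\dots,L^7\}$, and let $X_t=(Z_{t-n},\dots,Z_t)$. This is a finite irreducible Markov chain.

Call slot $k$ *marked* if $Z_{k+1}\le L^5$. The mark has probability $L^{-2}$ and is revealed only after the decision in slot $k$.

Set $C_{i,j}=0$ if $j=i$, or if the last entry of $j$ appears in $i$ immediately followed by an entry at most $L^5$. Otherwise set $C_{i,j}=1$. Since $L^7>n+1$, every $c_i$ equals $1$, and $U=1-\bar C_A$.

**With feedback.** Transmit in every slot, except during the $n$ slots following a marked delivery. These silent slots have zero cost. The transmitting phases have mean length $L^2/p_s$. Both the average cost and the sampling rate are therefore at most $1/(p_sL)$.

**Without feedback.** Let $t>n$. Except with probability $O(n^2/L^7)=O(1/L)$, the entries $Z_{t-n},\dots,Z_t$ are distinct and differ from the last entry of $\hat X_{t-n-1}$. On this event, zero cost at $t$ requires the latest delivery slot $k$ to be *useful*. By this we mean that either $k=t$, or $k\in[t-n,t)$ is marked.

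Fix an integer $r\ge1$, and condition on the source and the private randomness. Any given transmission is the latest delivery with probability at most $p_s$. The latest delivery precedes the last $r$ transmissions with probability at most $(1-p_s)^r$. Thus

$$\Pr[C_{X_t,\hat X_t}=0]\le p_s+(1-p_s)^r+O(1/L)+\Pr[W_t],$$

where $W_t$ is the event that at least two of the last $r$ transmissions are useful. This can happen in two ways.

- Slot $t$ is one of the $r$ transmissions following a marked transmission. Such slots have long-run frequency at most $rL^{-2}$.
- A marked transmission in $[t-n,t)$ is followed by another within $r$ transmissions. Each mark is independent of the information available in its slot, so this has probability at most $nrL^{-4}=r/L$.

Every feedback-free policy therefore has $U\le p_s+(1-p_s)^r+O(r/L)$. Choosing first $r$ and then $L$ large proves both cost bounds. Letting $\xi\to0$ gives $G_A\ge1/p_s$. ∎

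### F. Proof of Theorem 8

Let $A_t=\Pr[\hat X_t=X_t]$ and $d_t=\Pr[\hat X_t\ne\hat X_{t-1}]$. The system is synced at $t$ exactly when $X_t=\hat X_{t-1}$ or the estimate changes, and these events are disjoint. Hence $A_t=p+(1-Np)A_{t-1}+d_t$. For every policy, it follows that

$$1-P_E=\frac1N+\frac1{Np}\liminf_{T\to\infty}\frac1T\sum_{t=1}^Td_t.\tag{14}$$

Put $\bar p_s=1-p_s$. For a feedback-free policy, the string $x_1,\dots,x_n$ transmitted up to slot $T$ is independent of the channel. Given this string, the expected number of changes of the estimate is at most

$$p_s\Big(n-p_s\sum_{i<j}\bar p_s^{\,j-i-1}\mathbb 1(x_i=x_j)\Big).\tag{15}$$

Fix $k\ge1$, and consider the pairs $(i,j)$ in which $j$ is the $k$th next occurrence of $x_i$. There are between $n-kN$ and $n$ such pairs. Their lengths $j-i$ sum to at most $kNn$, because each gap between adjacent positions is covered by at most $k$ pairs per symbol.

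Bound the convex function $l\mapsto\bar p_s^{\,l-1}$ below by its tangent at $l=kN$. These pairs then contribute at least $n\bar p_s^{\,kN-1}-O(1)$ to the sum in (15). The constant depends only on $k$, $N$ and $p_s$.

Sum over $k\le k_0$, take expectations, let $T\to\infty$, and then let $k_0\to\infty$. The average of $d_t$ is at most

$$\eta p_s\Big(1-p_s\sum_{k\ge1}\bar p_s^{\,kN-1}\Big)=\eta p_s\,\frac{1-\bar p_s^{\,N-1}}{1-\bar p_s^{\,N}} .$$

Under the cyclic policy, the times between transmissions are geometric with mean $1/p$. Equal symbols occur exactly at distances that are multiples of $N$, and (15) is exact up to a bounded term due to $\hat X_0$. The bound is therefore attained at $\eta=p$. Mixing with silence attains it for $\eta<p$. Substitution in (14) gives (5). ∎
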